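# Finding the minimum interface of a Dynamic Bayesian Network by counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Chopin and Wuillemin (2010) showed that a minimum interface of a dynamic Bayesian network (discrete, first-order and homogeneous) can be found in polynomial time through minimum $s$–$t$ cuts. For a network of given length, the reduction is classical. The difficulty is to know how far the network must be unrolled. We settle this point by counting the copies of each variable on the past side of an interface and replacing the counts by their ranks. The argument uses no flow, no duality and no induction on the length. With $h$ variables per slice, it shows that length $h$ is enough, where the earlier bound was $2h-1$, and this value is best possible. One cut computation therefore gives the minimum interface. The counts also give an elimination order for which the known bound on the clique size holds over the whole network, including its two ends.

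## 1 Introduction

Dynamic Bayesian networks (dBNs) describe a process by repeating one slice of random variables over time (Dean and Kanazawa, 1990). The cost of junction tree inference in such a model depends on the cliques of a triangulation. A usual way to keep them small is to eliminate the nodes behind an *interface*, a set separating the past from the future, while this set moves forward in time. A smaller interface gives a better guarantee (Darwiche, 2001).

Bilmes and Bartels (2003) searched for small interfaces spread over several slices, with an exponential algorithm. The main result of Chopin and Wuillemin (2010) is that the smallest one can be found in polynomial time. It has two parts. For a given length $T$, the problem reduces to a minimum cut (their Theorem 2). For the optimum over all lengths, $T=2h-1$ suffices, where $h$ is the number of variables per slice (their Propositions 2 and 3).

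In this paper, we prove both parts under the same assumptions. For the first, we keep the classical node-splitting construction, written as one step. The simplification is in the second part, which carries the difficulty. We show that the possible sizes of an interface are described by inequalities on $2h$ integers. Replacing these integers by ranks preserves the inequalities, and this gives the bound $T=h$.

Section 2 fixes the notation and section 3 discusses earlier arguments. Section 4.1 contains the whole proof of the main theorem, and section 4.2 derives the elimination order. Section 5 shows that the bound is tight, and section 6 concludes.

## 2 Dynamic Bayesian networks

Let $V$ be a set of $h\ge 1$ variables, where $v\in V$ takes a finite number $c(v)\ge 1$ of values. The copy of $v$ at time $t$ is a node $v_t$, with $c(v_t)=c(v)$, and *slice* $t$ is $\mathbf X_t=\{v_t : v\in V\}$. For a set $\mathbf Y$ of nodes, we put $size(\mathbf Y)=\prod_{x\in\mathbf Y}c(x)$, so the empty set has size $1$. We write $s_{\text{slice}}=size(\mathbf X_0)$. The *family* of a node consists of the node and its parents.

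**Definition 1.** A *2-TBN* is a Bayesian network on $\mathbf X_0\cup\mathbf X_1$ with no arc from $\mathbf X_1$ to $\mathbf X_0$. The *dBN of length* $T\ge0$ has nodes $\mathbf X_0\cup\dots\cup\mathbf X_T$. Slice $0$ keeps its arcs, and for $t\ge1$ the parents of $v_t$ are those of $v_1$ shifted by $t-1$ steps. In the *moralized dBN* $\mathcal G^m_T$, two distinct nodes are adjacent when some family contains both.

Let $D$ be the set of triples $(u,v,d)$ such that the family of some node of $\mathbf X_1$ contains two distinct nodes $u_p$ and $v_{p+d}$, for some $p$. Then $d\in\{-1,0,1\}$. The set $D$ describes $\mathcal G_T^m$ except inside its two end slices:

* **(E1)** If $u_t$ and $v_{t+d}$ are adjacent and not both in $\mathbf X_0$, then $(u,v,d)\in D$.
* **(E2)** If $(u,v,d)\in D$, and $u_t,v_{t+d}$ are nodes of $\mathcal G^m_T$ that are neither both in $\mathbf X_0$ nor both in $\mathbf X_T$, then they are adjacent.

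Indeed, the families of slice $0$ lie inside $\mathbf X_0$, and the others are shifts of the families of slice $1$. The shifted family needed in (E2) belongs to a node of slice $\max(t,t+d)$ if $d\neq0$, and of slice $t$ or $t+1$ if $d=0$. In each case this slice is between $1$ and $T$.

### 2.1 Interfaces

**Definition 2** (Chopin and Wuillemin, 2010)**.** An *interface* of $\mathcal G^m_T$ is a set of nodes that meets all paths from $\mathbf X_0$ to $\mathbf X_T$.

An interface may contain nodes of $\mathbf X_0$ and $\mathbf X_T$, and paths may go back in time. We denote by $m_T$ the smallest size of an interface of $\mathcal G^m_T$.

## 3 Earlier arguments

Chopin and Wuillemin (2010) bound the length by studying the sequence $m_0,m_1,\dots$ in three steps:

1. The sequence does not increase.
2. It is constant after its first repetition. This is argued by passing to maximum flows and extending a flow slice by slice.
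3. It decreases at most $2h-1$ times. This is argued by counting the nodes removed or replaced between consecutive optimal interfaces.

The last two steps are only outlined: the extended flow is not constructed, and the number of replacements is stated without proof. Our proof needs none of the three steps. We recover them as consequences in section 5.

Describing a cut by one time threshold per vertex is an old idea. It goes back to the dynamic flows of Ford and Fulkerson (1958), where the thresholds come from the dual of a static flow problem. Orlin (1983) proved a max-flow min-cut theorem for infinite periodic networks, which is the closest work we know outside graphical models. Integer shifts subject to difference constraints are also the basis of circuit retiming (Leiserson and Saxe, 1991).

We reach the thresholds by pushing the copies of each variable to the left. This is the *compression* technique of discrete isoperimetry (see Bollobás and Leader, 1991). We borrow these ideas, but no theorem from these works is used.

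## 4 Minimum interface and triangulation

We first prove the main theorem, then use the counts from its proof to order the nodes.

### 4.1 Computing the minimum interface

We consider three problems. The terminals of a cut are named $\sigma$ and $\tau$, since $t$ denotes time.

• MINIMUM $T$-INTERFACE
*Instance:* A moralized dBN $\mathcal G^m_T$.
*Solution:* An interface $\mathbf I$ of $\mathcal G^m_T$.
*Measure:* $size(\mathbf I)$.

• MINIMUM INTERFACE
*Instance:* A 2-TBN.
*Solution:* A length $T$ and an interface $\mathbf I$ of $\mathcal G^m_T$.
*Measure:* $size(\mathbf I)$.

• MINIMUM $s$-$t$ CUT
*Instance:* A directed graph with terminals $\sigma,\tau$ and nonnegative integer arc weights.
*Solution:* A set of arcs meeting all directed paths from $\sigma$ to $\tau$.
*Measure:* Its total weight.

We rely on two standard facts. MINIMUM $s$-$t$ CUT is solvable in polynomial time, with weights written in binary (Edmonds and Karp, 1972). The logarithm of a positive integer $n$ can be computed to $k$ bits in time polynomial in $k$ and $\log n$ (Brent, 1976).

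**Theorem 1.** *For dBNs as in Definition 1, with $h$ variables per slice:*

*(i) $m_h\le m_T$ for every $T\ge0$;*

*(ii)* MINIMUM $T$-INTERFACE *reduces in polynomial time to* MINIMUM $s$-$t$ CUT.

*Hence* MINIMUM $T$-INTERFACE *and* MINIMUM INTERFACE *are each solved in polynomial time by one minimum cut computation.*

The proof consists of three lemmas. Call a pair of functions $a,b:V\to\mathbb Z$ a *$T$-profile* if

$$0\le a(v)\le T,\qquad 1\le b(v)\le T+1,\qquad a(v)\le b(v)\qquad\text{for all } v\in V,\tag{1}$$

$$a(u)+d\le b(v)\qquad\text{for all }(u,v,d)\in D.\tag{2}$$

Its *cost* is $\prod_{v\in V} c(v)^{\,b(v)-a(v)}$.

**Lemma 1** (Counting)**.** *The sizes of the interfaces of $\mathcal G^m_T$ are exactly the costs of the $T$-profiles.*

*Proof.* Let $\mathbf I$ be an interface, and let $\mathbf L$ be the set of nodes reached from $\mathbf X_0$ by paths avoiding $\mathbf I$. Then $\mathbf L$ misses $\mathbf X_T$, while $\mathbf L\cup\mathbf I$ contains $\mathbf X_0$ and all neighbors of $\mathbf L$. Put

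$$a(v)=|\{t: v_t\in\mathbf L\}|,\qquad b(v)=|\{t: v_t\in\mathbf L\cup\mathbf I\}|.$$

Then (1) holds and the cost is $size(\mathbf I)$. Let $(u,v,d)\in D$. If $u_t\in\mathbf L$ and $t+d\ge0$, then $v_{t+d}\in\mathbf L\cup\mathbf I$: since $t<T$, this node exists, and by (E2) it lies in $\mathbf X_0$ or is adjacent to $u_t$. So the shift by $d$ sends the copies of $u$ in $\mathbf L$ to distinct copies of $v$ in $\mathbf L\cup\mathbf I$, except that $u_0$ has no image when $d=-1$. When $d=1$, the node $v_0\in\mathbf L\cup\mathbf I$ is not an image. In all three cases, $a(u)+d\le b(v)$.

Conversely, given a $T$-profile, the set

$$\mathbf I(a,b)=\{v_t : a(v)\le t<b(v)\}$$

lies in slices $0,\dots,T$, and its size is the cost. Take a path from $\mathbf X_0$ to $\mathbf X_T$, shortened so that only its initial node is in $\mathbf X_0$. Let $v_t$ be its first node with $t\ge a(v)$, which exists because the final node qualifies. If $v_t$ is the initial node, then $t=0<b(v)$. Otherwise its predecessor $u_{t-d}$ has $t-d<a(u)$, so (E1) and (2) give $t<a(u)+d\le b(v)$. Thus $v_t\in\mathbf I(a,b)$, and this set is an interface. □

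**Lemma 2** (Ranking)**.** *For every $T$-profile there is an $h$-profile of no greater cost.*

*Proof.* Given a $T$-profile $(a,b)$, put

$$S=\{0\}\cup\{a(v):v\in V\},\qquad r(x)=|\{y\in S: y<x\}|\quad(x\in\mathbb Z).$$

The increment $r(x+1)-r(x)$ is $1$ if $x\in S$ and $0$ otherwise. We check that $(r\circ a,\,r\circ b)$ is an $h$-profile.

Condition (1) holds with $h$ in place of $T$: the function $r$ is nondecreasing, $|S|\le h+1$, the number $r(a(v))$ does not count $a(v)$, and $r(b(v))$ counts $0$. For (2), since $a(u)\in S$ and $d\in\{-1,0,1\}$,

$$r(a(u))+d\ \le\ r(a(u)+d)\ \le\ r(b(v)).$$

Finally $r(b(v))-r(a(v))\le b(v)-a(v)$, so the cost does not increase. □

The last lemma is the node splitting of Ford and Fulkerson (1962), as used by Chopin and Wuillemin (2010). We add the choice of weights, which is needed because a size is a product while the weight of a cut is a sum.

**Lemma 3** (Splitting)**.** *Statement (ii) holds.*

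*Proof.* Replace each node $x$ of $\mathcal G^m_T$ by an arc $x^-\to x^+$ of weight $w(x)$. Add the arcs $\sigma\to x^-$ for $x\in\mathbf X_0$, the arcs $x^+\to\tau$ for $x\in\mathbf X_T$, and the arcs $x^+\to y^-$ for all ordered pairs of adjacent nodes. Give each added arc the weight $1+\sum_x w(x)$, so that no minimum cut uses it. Directed paths from $\sigma$ to $\tau$ correspond to paths from $\mathbf X_0$ to $\mathbf X_T$. Minimum cuts therefore correspond to interfaces of minimum total weight.

Let $N$ be the number of nodes of $\mathcal G^m_T$ and $P$ the product of their cardinalities. Take for $w(x)$ a nonnegative integer within $1$ of $3NP\ln c(x)$. It has polynomially many bits and is computed in polynomial time. If two sets have sizes $p<q$, then $\ln q-\ln p\ge 1/q\ge 1/P$, so the second is heavier by at least $3N-2N>0$. An interface of minimum weight thus has minimum size. □

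*Proof of Theorem 1.* Lemmas 1 and 2 give (i), and Lemma 3 gives (ii). By (i), MINIMUM INTERFACE is solved by building $\mathcal G^m_h$ and applying (ii). The cut is computed in a graph with $2h(h+1)+2$ vertices. □

### 4.2 Deriving the elimination order

Eliminating a node means joining its remaining neighbors pairwise, then removing it. The original graph together with all added edges is the triangulation given by the order.

Let $i^\to$ be the size of the *forward interface*, the set of nodes of $\mathbf X_0$ with a child in $\mathbf X_1$. Let $i^\leftarrow$ be the size of the *backward interface*, the set of nodes of $\mathbf X_1$ that share a family with a node of $\mathbf X_0$. Each edge between $\mathbf X_0$ and $\mathbf X_1$ meets both sets, so they are interfaces of $\mathcal G^m_1$. By Theorem 1,

$$m_h\le m_1\le\min(i^\to,i^\leftarrow).$$

From a minimum interface of $\mathcal G^m_h$, the counting in Lemma 1 gives in polynomial time an $h$-profile $(a,b)$ of cost $m_h$. Define the *key* of $v_t$ to be $t-a(v)$.

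**Proposition 1.** *For any $T$, eliminate the nodes of $\mathcal G^m_T$ by nondecreasing key, breaking ties arbitrarily. Then every clique of the triangulation has size at most $m_h\cdot s_{\text{slice}}$.*

*Proof.* Let $\mathbf C$ be a clique, $x$ its first eliminated node, and $k$ the key of $x$. We claim that each $v_t\in\mathbf C$ satisfies

$$\max(0,\,a(v)+k)\ \le\ t\ \le\ \max(0,\,b(v)+k).$$

The left inequality holds because the key of $v_t$ is at least $k$. The right one is clear if $v_t=x$ or $t=0$.

In the remaining case, $v_t$ is adjacent to $x$ when $x$ is eliminated. A node gains no edge until one of its original neighbors is eliminated. So $v_t$ has a neighbor $u_{t-d}$ in $\mathcal G^m_T$ of key at most $k$. By (E1) and (2), $t\le a(u)+k+d\le b(v)+k$, which proves the claim.

Thus $\mathbf C$ contains at most $b(v)-a(v)+1$ copies of each $v$, and $size(\mathbf C)\le m_h\cdot s_{\text{slice}}$. □

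**Remark.** This is the order MIN-ELIM of Chopin and Wuillemin (2010) for the interface $\mathbf I(a,b)$, with its first and last blocks also sorted by key. Their Proposition 4 gives the bound for the intermediate blocks. Here it covers the two end blocks as well, whatever the arcs of slice $0$.

## 5 Dependence on the length

The two results of this section are not needed for Theorem 1. The first shows that its bound is tight.

**Proposition 2.** *For every $h\ge1$, some 2-TBN with $h$ binary variables has $m_{h-1}>m_h$.*

*Proof.* Take variables $v^1,\dots,v^h$, with the arcs $v^i_t\to v^{i+1}_{t+1}$ for $i<h$ and no others. Moralization adds no edge, and each connected component meets at most $h$ consecutive slices. The empty set is therefore an interface for $T=h$, and $m_h=1$. For $T=h-1$, the path $v^1_0,\dots,v^h_{h-1}$ must be met, so $m_{h-1}\ge2$. □

The algorithm of Chopin and Wuillemin (2010) increases $T$ and stops when two consecutive optima agree. Profiles also justify this rule.

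**Proposition 3.** *For all $T\ge1$, we have $m_T\le m_{T-1}$ and $m_T^2\le m_{T-1}\,m_{T+1}$.*

*Proof.* Every $(T-1)$-profile is a $T$-profile, so Lemma 1 gives the first inequality. For the second, take the average of an optimal $(T-1)$-profile and an optimal $(T+1)$-profile. It satisfies (1) and (2) for $T$. Rounding all its values down, or all up, preserves these inequalities. We obtain two $T$-profiles whose costs multiply to $m_{T-1}\,m_{T+1}$, and each cost is at least $m_T$. □

Hence $m_{T-1}=m_T$ implies $m_T=m_{T+1}$, so the sequence is constant after its first repetition. Together with Theorem 1, we also get $m_T=m_h$ for all $T\ge h$, and in particular for $T=2h-1$. This recovers the three steps listed in section 3.

## 6 Conclusion

We have given an elementary proof that the minimum interface of a discrete, first-order, homogeneous dBN is computable in polynomial time. Counting turns an interface into $2h$ integers, and ranking brings these integers into a range that depends only on $h$. It is then enough to unroll the network for $h$ steps and compute one minimum cut. The same integers give an elimination order whose cliques have size at most $m_h\cdot s_{\text{slice}}$ for every length of the network.
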